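# Adversarial training beyond linearization: Precise analysis of robust generalization at a constant perturbation radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing precise analyses of adversarial training rely on a closed form for the attack. Either the model is linear in its input, or the perturbation is small enough for the model to be linearized. We remove this restriction for the trained readout of a wide random network of any fixed depth. The perturbation radius is a constant fraction of the input norm, and the number of trained parameters $N$ is proportional to the dimension $d$. The attack then maximizes a spin glass whose disorder has been reshaped by training.

We prove that the robust training loss and the robust generalization error converge to limits given by one deterministic convex program, which contains the zero-temperature Parisi formula. The result covers convex losses, arbitrary datasets of fixed size, and samples of any size from a subspace of fixed dimension. With a ridge penalty and a Lipschitz loss, it also determines the penalized risk for arbitrary high-dimensional distributions at every sample size. At this radius, model size is measured by $N/d$. Robust fitting requires $N$ of order $d$ over the squared kernel margin, and for low-dimensional data the risk of unregularized adversarial training improves with $N/d$ however large $N/n$ is.

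## 1. Introduction

Adversarial training replaces the loss at each sample by its maximum over a neighborhood of that sample [16]. For a neural network, this maximum is a nonconcave problem in high dimension. It is also coupled to training, because the parameters are chosen to make it small. This coupling is the main obstacle to a precise theory of how model size affects robustness.

Two bodies of work address the role of model size, and they point in different directions.

- Hassani and Javanmard [9] compute the adversarial risk of adversarially trained random features, and find that overparametrization can hurt. Their perturbations have size $d^{-1/2}$ relative to the input. At that scale, they show that one gradient step is an asymptotically optimal attack.
- Experiments at larger radii use iterative attacks and favor larger models [16]. The law of robustness [4] shows that smooth interpolation of $n$ noisy labels takes about $nd$ parameters. It does not give the test error of a trained model.

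This leads to the following question.

> *What does adversarial training produce when the perturbation is comparable to the input, so that the attack cannot be linearized?*

We answer it for linear readouts of wide random networks. We determine, simultaneously for all parameter vectors, which ranges of values a model can achieve on the attack sets. Training loss and test risk follow from this description.

Section 2 gives an overview and Section 3 reviews earlier work. The main theorem is in Section 4 and its consequences are in Section 5. Section 6 outlines the proof, which has three main ingredients: (i) a Hilbert space containing every direction that repeated gradient evaluations can reveal; (ii) a proof that training cannot remove the spin glass in the remaining directions; (iii) Gaussian comparison arguments that are uniform over the parameters. Complete proofs are in the supplement.

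## 2. Results and discussion: An informal overview

**Problem setting.** Inputs lie on the unit sphere $\mathbb S^{d-1}$. The model is

$$f_\theta(x)=\frac1{\sqrt d}\sum_{j=1}^N\theta_jG_j(x),$$

where the $G_j$ are independent Gaussian random functions. The basic example is

$$(G_j(x))_{j\le N}=M^{-1/2}A\,\sigma(Wx).\tag{2.1}$$

Here $W\in\mathbb R^{M\times d}$ and $A\in\mathbb R^{N\times M}$ have independent standard normal entries, and $M/d\to\infty$. This is a random features network with $M$ neurons whose output weights are trained in a random $N$-dimensional subspace, as in [15]. Deeper networks are also allowed.

For $0<\varepsilon<1$, put $s=\sqrt{1-\varepsilon^2}$. The attack set is

$$B_\varepsilon(x)=\{x'\in\mathbb S^{d-1}:\langle x,x'\rangle\ge s\}.$$

It is the image of the Euclidean ball of radius $\varepsilon$ around $x$ under input normalization. For a loss $\ell$ and $\lambda\ge0$, the robust empirical risk minimizer $\hat\theta$ is any minimizer of

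$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\max_{x'\in B_\varepsilon(x_i)}\ell(y_i,f_\theta(x'))+\lambda\|\theta\|^2 .$$

Robust generalization is measured by

$$\mathsf{AR}(\theta)=\mathbb E_{(x,y)}\max_{x'\in B_{\varepsilon_{\rm test}}(x)}\ell(y,f_\theta(x')).$$

Both radii stay fixed as $d\to\infty$ and $N/d\to\psi$.

**Results and discussion.** A trained model with $\|\theta\|=\alpha$ behaves like a sum of three terms.

- A kernel predictor $h$, which the learner chooses subject to $\|h\|\le\alpha\sqrt\psi$.
- A deterministic function $\alpha E$, which records what an attacker gains by following gradients of the random features. The learner can cancel part of it by spending some of the norm of $h$.
- An amount $\pm\alpha P$, where $P$ is a spin glass ground state energy. The adversary chooses the sign, and the learner cannot cancel this term.

Minimizing the worst-case loss over $(\alpha,h)$ is a convex problem that does not involve $d$. Theorem 4.2 shows that it gives the limits of both training loss and test risk.

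Section 5 draws the consequences. For low-dimensional data and $n\to\infty$, unregularized training attains the best risk in its class, and this risk improves with $\psi$. Robust separability has a sharp threshold in $N/d$, which we bound on both sides by kernel margins. For orthogonal inputs with uninformative labels, overfitting begins at an explicit multiple of $nd$.

The results have three limitations. Gaussianity of the features is used essentially, so we do not cover $M=N$, $A=I$ in (2.1), which is the model of [9]. The limiting program is infinite dimensional, although Proposition 5.2 brackets it by kernel problems on the data space. Our statement at the scale $N\asymp nd$ takes $d\to\infty$ before $n\to\infty$.

## 3. Related work

Precise asymptotics for adversarial training are known for linear regression and classification [13], and recently for stochastic gradient dynamics [18]. The closest work is [9]. We share its use of the convex Gaussian min-max theorem (CGMT) [22]. We replace its closed form for adversarial examples, which is unavailable at our radius.

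Other nonlinear analyses simplify the attack in different ways. Zhang and Li [23] study kernel regression as the radius tends to zero. Fu and Wang [8] replace the constrained maximum by an ascent flow. Ribeiro et al. [17] move the perturbation into feature space, which produces a kernel norm inside the loss. In Proposition 5.2 a term of that type arises from the actual input attack, with a coefficient given by the Parisi formula.

Laws of robustness relate the number of parameters to the sensitivity of models that fit the data [3, 4]. Our threshold in Proposition 5.3 requires neither label noise nor isoperimetry, but it is specific to our model class. Gaussian random features were analyzed without an adversary by Jacot et al. [11].

**Comparison with spin glass theory.** For $\theta$ independent of the features, $f_\theta$ is asymptotically a spherical mixed $p$-spin Hamiltonian, whose maximum is known [6, 12]. That result does not apply to $\hat\theta$. The estimator has order $d$ degrees of freedom adapted to the disorder, enough to change the maximum at leading order.

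Several ideas in our proof come from this literature. Decomposing a landscape into a center and a zero-field model around it is Subag's approach [21]; see also [10, 19]. Revealing gradients one round at a time is the conditioning method of Bolthausen [2], developed for isotropic random functions in [1]. Our Hilbert space is related to the tree description of iterative algorithms in [14]. Lemma 6.2 is a form of the multiple-valley property [5], for which Huang and Sellke [10] prove a stronger quantitative statement. We include a short proof by Hermite expansion, in the spirit of [5]. What is new is the description of the landscape uniformly over all adaptive choices of the learner, and the resulting solution of the min-max problem.

## 4. Main results

**Assumption 1 (Features).** We have $N/d\to\psi\in(0,\infty)$. The $G_j$ are i.i.d. centered Gaussian processes on $\mathbb S^{d-1}$ with continuous paths. Their covariance $K_d$ satisfies

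$$\sup_{x,x'}|K_d(x,x')-\xi(\langle x,x'\rangle)|\to0,\qquad \mathbb E(G_j(x)-G_j(x'))^2\le\Lambda^2\|x-x'\|^2 .$$

Here $\Lambda$ is a constant, and $\xi(t)=\sum_{p\ge0}a_pt^p$ has $a_p\ge0$ and $\xi'(1)<\infty$, and is not affine.

Lemma F.5 verifies this for random networks of finite width. The assumption is preserved by deterministic rotations of the input space.

**Assumption 2 (Data and loss).**

(a) Labels lie in a compact set $\mathcal Y\subset\mathbb R$. The loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$ is continuous, and convex in its second argument.

(b) The training inputs lie in a subspace of fixed dimension $k-1$, identified with $\mathbb R^{k-1}\subset\mathbb R^d$. The empirical law of $(x_i,y_i)$ converges weakly to a law $\mathcal D$.

(c) For a test pair $(x,y)$, put $\bar x=(x_1,\dots,x_{k-1},(\sum_{j\ge k}x_j^2)^{1/2})\in\mathbb S^{k-1}$. The law of $(\bar x,y)$ converges weakly to a law $\mathcal D_{\rm test}$.

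Random data independent of the features are handled by conditioning. The sample size may grow at any rate. If $n$ is fixed, the subspace condition holds automatically with $k=n+1$.

We now define the limit. For a Hilbert space $U$, let $\Gamma(U)=\bigoplus_{p\ge0}\mathrm{Sym}^p(U)$, where $\mathrm{Sym}^p(U)\subset U^{\otimes p}$ carries the inherited norm. For $\|m\|\le1$, define two elements of $\Gamma(U)$:

$$\Phi(m)=\big(\sqrt{a_p}\,m^{\otimes p}\big)_{p\ge0},\qquad \phi(m)=\big(\sqrt{pa_p}\,m^{\otimes(p-1)}\big)_{p\ge1}.$$

These are feature maps for the kernels $\xi$ and $\xi'$. For $h\in\Gamma(U)$ we write $h(m)=\langle h,\Phi(m)\rangle$.

Set $\mathcal H_0=\mathbb R^k$ and $\mathcal H_{t+1}=\mathbb R^k\oplus\Gamma(\mathcal H_t)$. The inclusion of $\mathcal H_0$ as the first summand of $\mathcal H_1$ induces inclusions $\mathcal H_t\subset\mathcal H_{t+1}$. The completion $\mathcal H$ of their union satisfies

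$$\mathcal H=\mathbb R^k\oplus\Gamma(\mathcal H).$$

Thus, for $m$ in the unit ball of $\mathcal H$, the vector $\phi(m)$ is itself an element of $\mathcal H$, orthogonal to $\mathbb R^k$.

**Definition 4.1 (Limiting model).** For $m\in\mathcal H$ with $\|m\|\le1$, and $q\in[0,1]$, let

$$E(m)=\langle\phi(m),m\rangle,\qquad P(q)=\frac12\inf_\chi\int_q^1\Big(\xi''(t)\chi(t)+\frac1{\chi(t)}\Big)dt .$$

The infimum is over positive, continuous, concave, nonincreasing functions on $[q,1]$. For $x\in\mathbb S^{k-1}$, let

$$C_\varepsilon(x)=\{m\in\mathcal H:\|m\|\le1,\ \langle m,x\rangle\ge s\}.$$

For $\alpha\ge0$ and $h\in\Gamma(\mathcal H)$, define

$$
\begin{aligned}
F^+_{\alpha,h}(x)&=\sup_{m\in C_\varepsilon(x)}\big\{h(m)+\alpha E(m)+\alpha P(\|m\|^2)\big\},\\
F^-_{\alpha,h}(x)&=\inf_{m\in C_\varepsilon(x)}\big\{h(m)+\alpha E(m)-\alpha P(\|m\|^2)\big\},\\
\mathcal R(\alpha,h;\mathcal D,\varepsilon)&=\mathbb E_{(x,y)\sim\mathcal D}\max_\pm\ell\big(y,F^\pm_{\alpha,h}(x)\big).
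\end{aligned}
$$

For (2.1) with the ReLU, shifted or not, $\xi''(t)=1/(2\pi\sqrt{1-t^2})$. The pointwise optimal function $\chi=(\xi'')^{-1/2}$ is concave and nonincreasing, so

$$P(q)=\frac1{\sqrt{2\pi}}\int_q^1(1-t^2)^{-1/4}\,dt .$$

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold, and that either $\lambda>0$ or $\ell(y,u)=(y-u)^2$. Consider*

$$V(\psi)=\min_{\alpha\ge0,\ \|h\|\le\alpha\sqrt\psi}\ \big\{\mathcal R(\alpha,h;\mathcal D,\varepsilon)+\lambda\alpha^2\big\},\tag{4.1}$$

*and put $V(\infty)=\inf_{\psi>0}V(\psi)$.*

*(a) The program is convex, its minimum is attained, and $\min_\theta\mathcal L(\theta)\to V(\psi)$ in probability.*

*(b) If $\lambda=0$, assume also that $V(\infty)<V(\psi)<\mathbb E_{\mathcal D}y^2$. Then (4.1) has a unique solution $(\alpha_*,h_*)$. For every choice of minimizer $\hat\theta$, in probability,*

$$\|\hat\theta\|\to\alpha_*,\qquad \mathsf{AR}(\hat\theta)\to\mathcal R(\alpha_*,h_*;\mathcal D_{\rm test},\varepsilon_{\rm test}).$$

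The extra condition for $\lambda=0$ says that the model improves on the zero predictor and has not yet reached the training loss available with unlimited parameters.

The next corollary removes the subspace condition. It applies, for instance, to normalized Gaussian mixtures with $n$ proportional to $d$.

**Corollary 4.3.** *Suppose Assumptions 1 and 2(a) hold, $\ell$ is 1-Lipschitz in its second argument, $\lambda>0$, and $\varepsilon_{\rm test}=\varepsilon$. Draw training and test pairs independently from any law on $\mathbb S^{d-1}\times\mathcal Y$. Assume that, for each $r$, the Gram matrix and labels of $r$ samples converge jointly in law. Let $\bar V_r$ be the expectation of (4.1) over the limiting $r$-point dataset.*

*Then $\bar V=\lim_r\bar V_r$ exists, is nonincreasing in $\psi$, and satisfies $|\bar V-\bar V_r|\le C(1+\psi)/(\lambda r)$. For every sequence $n\to\infty$,*

$$\mathbb E\,\mathcal L(\hat\theta)\to\bar V,\qquad \mathbb E\big[\mathsf{AR}(\hat\theta)+\lambda\|\hat\theta\|^2\big]\to\bar V .$$

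## 5. Discussion

### 5.1 Dependence on the number of parameters

For low-dimensional data and a growing sample, the ratio $N/n$ disappears from the answer.

**Proposition 5.1.** *Take the squared loss, $\lambda=0$ and $\varepsilon_{\rm test}=\varepsilon$. Draw training and test pairs from a fixed law $\mathcal D$ on $\mathbb S^{k-2}\times\mathcal Y$, with $n\to\infty$ at any rate. Then $\mathsf{AR}(\hat\theta)$ and $\inf_\theta\mathsf{AR}(\theta)$ both converge in probability to $V(\psi)$. The function $V$ is nonincreasing. If $V(\infty)<V(\psi)<\mathbb Ey^2$, then $V(\psi')<V(\psi)$ for all $\psi'>\psi$.*

### 5.2 Reduction to the data space

Let $C^0_\varepsilon(x)=C_\varepsilon(x)\cap\mathbb R^k$. For a function $p:[0,1]\to[0,\infty)$, define

$$W_p(\psi)=\inf_{\substack{\alpha\ge0,\ h\in\Gamma(\mathbb R^k)\\ \|h\|\le\alpha\sqrt\psi}}\Big\{\mathbb E_{\mathcal D}\max_{z\in C^0_\varepsilon(x),\,\pm}\ell\big(y,h(z)\pm\alpha p(\|z\|^2)\big)+\lambda\alpha^2\Big\}.$$

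This is robust kernel regression with an extra output perturbation of size $\sqrt{d/N}\,\|h\|\,p(\|z\|^2)$. For an integer $L\ge0$, put

$$\xi_{>L}(t)=\sum_{p>L}a_pt^p,\qquad r_L=\binom{k+L-1}{k},\qquad P_L(q)=P(q)+\sqrt{(1-q)\xi'_{>L}(q)} .$$

Note that $P_L\to P$ uniformly.

**Proposition 5.2.** *We have $W_P(\psi)\le V(\psi)$. If $\psi>r_L$, then $V(\psi)\le W_{P_L}(\psi-r_L)$.*

For a polynomial kernel of degree $L$, the bounds differ only by the shift $r_L$. The learner spends $r_Ld$ parameters to cancel the gradient normal to the data space, and what remains is $P$.

The remaining term matters for every distribution. For the squared loss, take $z=sx$ and use $h(z)^2\le\alpha^2\psi\xi(1)$. This gives

$$V(\psi)\ge\frac{P(s^2)^2}{P(s^2)^2+\psi\xi(1)}\,\mathbb Ey^2 .$$

The bound persists when $N$ far exceeds the $nd$ linear constraints that prescribe values and gradients at the training points. A linearized attack would report zero loss for a model that interpolates with zero gradients.

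### 5.3 How many parameters does robust classification require?

Let $\mathcal S\subset\mathbb S^{k-1}\times\{\pm1\}$ be a training set or the support of a population. Its robust kernel margin is

$$\gamma_\varepsilon=\sup_{h\in\Gamma(\mathbb R^k),\,\|h\|\le1}\ \inf_{(x,y)\in\mathcal S}\ \min_{z\in C^0_\varepsilon(x)}yh(z).$$

Define also

$$\mathcal M(\psi)=\sup_{\|h\|^2\le\psi}\ \inf_{(x,y)\in\mathcal S,\ m\in C_\varepsilon(x)}\big\{y(h+E)(m)-P(\|m\|^2)\big\},\qquad \psi_c=\inf\{\psi:\mathcal M(\psi)>0\}.$$

**Proposition 5.3.** *Assume $\gamma_\varepsilon>0$. The probability that some $f_\theta$ has sign $y$ throughout $B_\varepsilon(x)$ for all $(x,y)\in\mathcal S$ tends to one if $\psi>\psi_c$, and to zero if $\psi<\psi_c$. For every $0<\varepsilon'<\varepsilon$,*

$$\frac1{\gamma_{\varepsilon'}^2}\,P\Big(\frac{1-\varepsilon^2}{1-\varepsilon'^2}\Big)^2\le\psi_c\le\frac{\varepsilon^2\xi'(1)}{\gamma_\varepsilon^2}.$$

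Without an adversary, $n$ features fit any $n$ points whose kernel matrix is nonsingular. With an adversary, even a fixed noiseless dataset needs order $d$ features.

### 5.4 Where overfitting begins

Independent uniform inputs become orthonormal as $d\to\infty$. For smooth kernels, the threshold can then be computed. Put $\tilde\xi(t)=\xi(t)-a_0-a_1t$ and $\kappa=\tilde\xi'(1)/\tilde\xi(1)$.

**Proposition 5.4.** *Suppose $16\varepsilon^2\xi''(1)\le\tilde\xi'(1)$. Take $n$ orthonormal inputs, half labeled $+1$ and half labeled $-1$. Then $\psi_c/n\to\kappa\varepsilon^2$ as $n\to\infty$.*

*Now train with the logistic loss and $\lambda>0$. Test on an input orthogonal to the training inputs, with a fair random label. For fixed $\delta>0$ and large $n$, the limiting adversarial risk equals its optimal value $\log2$ if $\psi\le(1-\delta)\kappa\varepsilon^2n$. It exceeds $\log2$ if $\psi\ge(1+\delta)\kappa\varepsilon^2n$.*

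## 6. Architecture of the proof

In the first three steps, $K_d(x,x')=\xi(\langle x,x'\rangle)$ exactly and $\xi$ is a polynomial of degree $L$. We write $G$ for one process with this covariance. The fourth step removes both restrictions.

**Notation.** "With high probability" means with probability tending to one as $d\to\infty$. Constants $C$ do not depend on $d$. Define finite-dimensional subspaces of $\mathcal H$ by

$$U_0=\mathbb R^k,\qquad U_{t+1}=\mathbb R^k\oplus\bigoplus_{j\le L+t}\mathrm{Sym}^j(U_t).$$

They increase and their union is dense. Their orthogonal projections $\Pi_t$ map each $C_\varepsilon(x)$ into itself, and they satisfy

$$\phi(\Pi_tm)=\Pi_{t+1}\phi(m).\tag{6.1}$$

### 6.1 The directions revealed by gradients

The gradients of $G$ on a finite-dimensional subspace span finitely many new directions. Repeating this construction produces a copy of $U_0,U_1,\dots$ inside $\mathbb R^d$.

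**Proposition 6.1.** *Fix $T$. One can realize $G$ jointly with a random linear isometry $\iota:U_{T+1}\to\mathbb R^d$, equal to the identity on $\mathbb R^k$, so that for each $t\le T$, uniformly in $x$,*

$$G(x)=\sqrt d\,\langle\phi(\Pi_t\iota^*x),\iota^*x\rangle+R_t(x)+O_{\mathbb P}(1).$$

*Given $\iota|_{U_t}$, the process $R_t$ is centered Gaussian with covariance*

$$c_t=\xi(\rho)-\xi(\rho_t)-\xi'(\rho_t)(\rho-\rho_t),$$

*where $\rho=\langle x,x'\rangle$ and $\rho_t=\langle\Pi_t\iota^*x,\Pi_t\iota^*x'\rangle$.*

### 6.2 The part of the landscape that training cannot remove

On a slice $\{x:\Pi_t\iota^*x=m\}$, the process $R_t$ is a spin glass with no external field. Its near-maximizers are spread so evenly that a kernel predictor of bounded norm cannot distinguish their average from the center of the slice.

**Lemma 6.2.** *Let $R$ be centered Gaussian on $\mathbb S^{d-1}$ with covariance $\sum_{p=2}^Lb_p\langle w,w'\rangle^p$, where $b_p\ge0$. For each $\eta>0$, with high probability there is a probability measure $\mu$ on the sphere such that*

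$$\int R\,d\mu\ge\max R-\eta\sqrt d,\qquad \Big\|\int w^{\otimes j}d\mu\Big\|\le\eta\quad(1\le j\le L).$$

A unit vector cannot have a large component in every generation $U_{t+1}\ominus U_t$. At a generation where its component is small, the external field contributes little. Combining this observation with the lemma gives matching bounds.

**Proposition 6.3.** *Fix $\eta>0$, an integer $T_*$, and a finite subset $\mathcal N$ of the unit ball of $U_{T_*}$. For a sufficiently large fixed $T$, both statements below hold with high probability.*

*(a) For every $x\in\mathbb S^{d-1}$ there is $t\in[T_*,T]$ such that $m=\Pi_t\iota^*x$ satisfies*

$$|G(x)/\sqrt d-E(m)|\le P(\|m\|^2)+\eta .$$

*(b) For every $m\in\mathcal N$ there are probability measures $\mu^\pm$ on $\{x\in\mathbb S^{d-1}:\Pi_{T_*}\iota^*x=m\}$ with*

$$\Big|\int\frac G{\sqrt d}\,d\mu^\pm-E(m)\mp P(\|m\|^2)\Big|\le\eta,\qquad\Big\|\int\Phi\,d\mu^\pm-\Phi(\iota m)\Big\|\le\eta .$$

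### 6.3 All attainable envelopes via the Gaussian min-max theorem

Let $f^+_\theta(x)$ and $f^-_\theta(x)$ be the maximum and minimum of $f_\theta$ on $B_\varepsilon(x)$. We call them the envelopes of $f_\theta$.

**Theorem 6.4.** *Under Assumption 1, fix $\eta>0$ and finitely many radii. The inequalities below hold simultaneously for these radii, all $x\in\mathbb S^{k-1}$, and both signs.*

*(a) With high probability, for every unit vector $\theta$ there is $h\in\Gamma(\mathcal H)$ with $\|h\|^2\le\psi$ and*

$$-\eta\le\pm\big(f_\theta^\pm(x)-F^\pm_{1,h}(x)\big)\le\eta+\sqrt{\xi(1)(\psi-\|h\|^2)} .$$

*(b) For each fixed $h$ with $\|h\|^2\le\psi$, with high probability there is $\theta$ with $\|\theta\|\le1$ and*

$$\pm\big(f_\theta^\pm(x)-F^\pm_{1,h}(x)\big)\le\eta .$$

Step 3 proves this for polynomial kernels. The CGMT replaces $f_\theta$ by $G/\sqrt d$ plus an arbitrary kernel function of norm at most $\sqrt\psi$. An energy increment argument, as in proofs of regularity lemmas, then finds a long range of generations on which that function barely depends.

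### 6.4 General kernels and convergence of the estimator

Gaussian interpolation extends Theorem 6.4 to all kernels in Assumption 1. Its two parts then give matching bounds on the training loss. The solution of (4.1) uses its entire norm budget, so the square root in part (a) vanishes asymptotically at $\hat\theta$. This determines the envelopes at test points as well.

## References

[1] F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026. arXiv:2410.09973.

[2] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[3] S. Bombari, S. Kiyani and M. Mondelli. Beyond the universal law of robustness: Sharper laws for random features and neural tangent kernels. arXiv:2302.01629.

[4] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

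[5] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[6] W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017. arXiv:1512.08492.

[7] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[8] S. Fu and D. Wang. Theoretical analysis of robust overfitting for wide DNNs: An NTK approach. *ICLR*, 2024. arXiv:2310.06112.

[9] H. Hassani and A. Javanmard. The curse of overparametrization in adversarial training: Precise analysis of robust generalization for random features regression. *Ann. Statist.*, 2024. arXiv:2201.05149.

[10] B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

[11] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

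[12] A. Jagannath and I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.*, 2017. arXiv:1602.00657.

[13] A. Javanmard, M. Soltanolkotabi and H. Hassani. Precise tradeoffs in adversarial training for linear regression. *COLT*, 2020. A. Javanmard and M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213.

[14] C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. Preprint, 2024.

[15] C. Li, H. Farkhoor, R. Liu and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.

[16] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[17] A. H. Ribeiro, D. Vävinggren, D. Zachariah, T. B. Schön and F. Bach. Kernel learning with adversarial features: Numerical efficiency and adaptive regularization. arXiv:2510.20883.

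[18] F. Sabelli. Homogenization of $\ell_2$-adversarial training in high-dimensions: Exact dynamics under stochastic gradient descent. arXiv:2607.00207.

[19] M. Sellke. Optimizing mean field spin glasses with external field. *Electron. J. Probab.*, 2024.

[20] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[21] E. Subag. Free energy landscapes in spherical spin glasses. *Duke Math. J.*, 2024.

[22] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015. C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 2018.

[23] T. Zhang and K. Li. Understanding overfitting in adversarial training via kernel regression. arXiv:2304.06326.

---

# Supplementary material

Appendices A–D follow the four steps of Section 6. Appendix E proves the results of Section 5. Appendix F states the external results and auxiliary facts that we use.

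## A. Proofs of step 1: The directions revealed by gradients

**Proof of Proposition 6.1.** We construct $G$ and $\iota$ together, starting from the identity on $U_0$. Suppose $\iota$ is defined on $U_t$. This determines $\Pi_t\iota^*x$, and hence $\rho_t$ and $c_t$. Both $\rho_t$ and $\rho-\rho_t$ are positive semidefinite kernels. Therefore so is

$$c_t=\sum_{j\ge2}\frac{\xi^{(j)}(\rho_t)}{j!}(\rho-\rho_t)^j .$$

Put $c_{-1}=\xi(\rho)$, and

$$\Delta_t(x)=\phi(\Pi_t\iota^*x)-\phi(\Pi_{t-1}\iota^*x),$$

omitting the second term when $t=0$. By (6.1), $\Delta_t(x)\in U_{t+1}\ominus U_t$. Also $\langle\Delta_t(x),\Delta_t(x')\rangle=\xi'(\rho_t)-\xi'(\rho_{t-1})$, with the same convention.

Let $\bar c_t$ be $c_{t-1}$ evaluated at the projections of $x,x'$ onto $\iota U_t$. Equivalently, replace $\rho$ by $\rho_t$ in $c_{t-1}$. Substitution gives

$$c_{t-1}=\bar c_t+\langle\Delta_t(x),\Delta_t(x')\rangle(\rho-\rho_t)+c_t.\tag{A.1}$$

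Conditionally on the previous rounds, draw two independent objects:

- a centered Gaussian process $Y_t$ with covariance $\bar c_t$;
- a linear map $Z_t:U_{t+1}\ominus U_t\to(\iota U_t)^\perp$ with independent standard normal entries in orthonormal bases.

Extend $\iota$ to $U_{t+1}\ominus U_t$ by the isometry $Z_t(Z_t^*Z_t)^{-1/2}$. After round $T$, draw $R_T$ with conditional covariance $c_T$. Then define, for $t=T,\dots,0$,

$$R_{t-1}(x)=Y_t(x)+\langle Z_t\Delta_t(x),x\rangle+R_t(x).$$

We claim that, given rounds $0,\dots,t$, the process $R_t$ is centered Gaussian with covariance $c_t$. This holds for $t=T$. Suppose it holds for $t$. Since $c_t$ depends only on rounds before $t$, the three summands above are independent Gaussian processes given those rounds. Equation (A.1) then proves the claim for $t-1$. In particular, $G:=R_{-1}$ has the required law.

The process $Y_t$ is a random polynomial in $\Pi_t\iota^*x\in U_t$ whose coefficients have a law independent of $d$. Hence $\sup|Y_t|=O_{\mathbb P}(1)$. The map $Z_t$ has a fixed number of columns, so $\|(Z_t^*Z_t)^{1/2}-\sqrt d\,I\|=O_{\mathbb P}(1)$. Consequently,

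$$\langle Z_t\Delta_t(x),x\rangle=\sqrt d\,\langle\Delta_t(x),\iota^*x\rangle+O_{\mathbb P}(1).$$

Summing over rounds $0,\dots,t$ completes the proof. ∎

## B. Proofs of step 2: The part that training cannot remove

### B.1 Proof of Lemma 6.2

Write $R(w)=\langle g,\Psi(w)\rangle$, where $\Psi(w)=(\sqrt{b_p}\,w^{\otimes p})_{2\le p\le L}$ and $g$ is standard Gaussian. Let $\nu_g$ have density $e^{\beta\sqrt dR}/Z$ with respect to the uniform probability measure. For $\tau\in(0,1)$ and an independent copy $g'$, put

$$g^\tau=\tau g+\sqrt{1-\tau^2}\,g',\qquad \mu_g=\mathbb E_{g'}\nu_{g^\tau}.$$

*Energy.* Nonnegativity of relative entropy gives $\int R\,d\nu_g\ge\log Z/(\beta\sqrt d)$. The $\delta$-neighborhood of a maximizer has uniform measure at least $(\delta/3)^d$. By Lemma F.1,

$$\mathbb E\int R\,d\nu_g\ge\mathbb E\max R-\sqrt d\Big(C\sqrt\delta+\frac{\log(3/\delta)}\beta\Big).$$

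Since $\mathbb E[g\mid g^\tau]=\tau g^\tau$, we have $\mathbb E\int R\,d\mu_g=\tau\,\mathbb E\int R\,d\nu_g$. Also $\mathbb E\max R\le C\sqrt d$. Thus the nonnegative variable $(\max R-\int R\,d\mu_g)/\sqrt d$ has arbitrarily small expectation for suitable fixed $\delta,\beta,\tau$.

*Moments.* Fix these parameters and $j\ge1$. Let $v(g)=\int w^{\otimes j}d\nu_g$. The Hermite expansion gives

$$\mathbb E\Big\|\int w^{\otimes j}d\mu_g\Big\|^2=\sum_{i\ge0}\tau^{2i}\frac{\|\mathbb E\nabla^iv\|^2}{i!},\qquad\sum_{i\ge0}\frac{\|\mathbb E\nabla^iv\|^2}{i!}=\mathbb E\|v\|^2\le1.\tag{B.1}$$

Differentiating a Gibbs average over $r$ independent replicas inserts the tensor factor $\beta\sqrt d\,(\sum_{l\le r}\Psi(w_l)-r\Psi(w_{r+1}))$. Hence $\mathbb E\nabla^iv$ is $d^{i/2}$ times a finite combination, with coefficients independent of $d$, of tensors

$$\mathbb E[u_1\otimes\dots\otimes u_e],\qquad e\ge j+2i .$$

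Here the $u_a$ are replicas, possibly repeated. The bound on $e$ holds because $\Psi$ has no term of degree below two.

After averaging over $g$, the joint law of the replicas is rotation invariant. For fixed unit vectors and a Haar orthogonal matrix $O$, Hölder's inequality gives

$$\big\|\mathbb E_O[Ou_1\otimes\dots\otimes Ou_e]\big\|^2=\mathbb E_O\prod_{a\le e}\langle u_a,Ou_a\rangle\le\mathbb E|O_{11}|^e\le C_ed^{-e/2}.$$

Therefore $\|\mathbb E\nabla^iv\|^2\le C_{i,j,\beta}\,d^{-j/2}\to0$ for each $i$. The terms with $i>I$ in the first sum of (B.1) total at most $\tau^{2I}$. So that sum tends to zero.

By Markov's inequality, the limiting probability that no suitable $\mu$ exists is arbitrarily small. That event does not depend on $\delta,\beta,\tau$, so its probability tends to zero. ∎

### B.2 Proof of Proposition 6.3

Fix $t$ and condition on $\iota|_{U_t}$. For $m\in U_t$ with $q=\|m\|^2\le1$, the slice over $m$ consists of the points $\iota m+\sqrt{1-q}\,w$, where $w$ is a unit vector orthogonal to $\iota U_t$. On this slice, $R_t$ has covariance $\zeta_q(\langle w,w'\rangle)$, where

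$$\zeta_q(u)=\xi(q+(1-q)u)-\xi(q)-\xi'(q)(1-q)u .$$

This polynomial has nonnegative coefficients and no term of degree below two. For $q<1$, apply Lemma F.2, substitute $q+(1-q)u$ as the integration variable, and multiply $\chi$ by $1-q$. The maximum and minimum of $R_t/\sqrt d$ on the slice then converge to $P(q)$ and $-P(q)$. For $q=1$ both are zero.

By (A.1), the increments of $R_t$ have variance at most those of $G$. Take a finite net of the hemisphere $\{(m,\sqrt{1-\|m\|^2}):m\in U_t,\ \|m\|\le1\}$. Lemma F.1 and continuity of $P$ give

$$\sup_x\Big\{|R_t(x)|/\sqrt d-P(\|\Pi_t\iota^*x\|^2)\Big\}\le o_{\mathbb P}(1).\tag{B.2}$$

(a) Since $\|\iota^*x\|\le1$, some $t\in[T_*,T]$ satisfies $\|(\Pi_{t+1}-\Pi_t)\iota^*x\|^2\le1/(T-T_*+1)$. Put $m=\Pi_t\iota^*x$. Because $\phi(m)\in U_{t+1}$,

$$|\langle\phi(m),\iota^*x\rangle-E(m)|\le\sqrt{\xi'(1)/(T-T_*+1)} .$$

Choose $T$ large and use Proposition 6.1 and (B.2).

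(b) Take $t=T_*$, and apply Lemma 6.2 to $\pm R_t$ on the slice over $m$, with a sufficiently small tolerance. On that slice,

$$\langle\phi(m),\iota^*x\rangle=E(m)+\sqrt{1-q}\,\langle\iota\phi(m),w\rangle .$$

The last term has small integral because $\int w\,d\mu^\pm$ is small. This proves the first inequality. The second follows from

$$\Big\|\int\Phi\,d\mu^\pm-\Phi(\iota m)\Big\|^2=\sum_{j=1}^L\frac{\xi^{(j)}(q)(1-q)^j}{j!}\Big\|\int w^{\otimes j}d\mu^\pm\Big\|^2.\qquad∎$$

## C. Proofs of step 3: The attainable envelopes

### C.1 Reduction to finitely many attack sets

This reduction holds under Assumption 1 in general. The maps $\Phi$ and $\phi$ are uniformly continuous on the unit ball, being uniform limits of polynomial maps. The same is true of $E$, and of $m\mapsto P(\|m\|^2)$ by Lemma F.3.

If $x,x'\in\mathbb S^{k-1}$ satisfy $\|x-x'\|\le\delta$, a plane rotation carries the attack sets at $x$ onto those at $x'$ and moves every point by at most $\delta$. Thus the functions $F^\pm_{\alpha,h}$ are equicontinuous for bounded $(\alpha,h)$. By Lemma F.1, the expected modulus of continuity of $f_\theta^\pm$, taken uniformly over $\|\theta\|\le1$, is at most $C\sqrt\delta$. It therefore suffices to prove Theorem 6.4 for a fixed finite list of pairs $(x,\varepsilon)$.

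For a function $f$, let $\mathrm{env}(f)$ be the vector of its maxima and minima on these sets. Let $\mathcal A$ be the set of vectors that satisfy the inequalities of Theorem 6.4(a), with $\eta=0$, for some $h$.

### C.2 Proof of Theorem 6.4(a) for polynomial kernels

Write $\Gamma_L$ for the part of $\Gamma$ of degree at most $L$. We have $f_\theta(x)=\langle\mathbf G\theta,\Phi(x)\rangle/\sqrt d$, where $\mathbf G:\mathbb R^N\to\Gamma_L(\mathbb R^d)$ is a standard Gaussian matrix. Apply Lemma F.4(a) to the closed set of coefficient vectors whose envelope vector has $\ell_\infty$ distance at least $C\eta$ from $\mathcal A$. The Gaussian vector $\gamma$ in that lemma satisfies $\|\gamma\|/\sqrt d\to\sqrt\psi$. It is therefore enough to show that, with high probability, all functions

$$f(x)=G(x)/\sqrt d+\langle b,\Phi(x)\rangle,\qquad b\in\Gamma_L(\mathbb R^d),\quad\|b\|^2\le\psi,$$

have $\mathrm{env}(f)$ within $O(\eta)$ of $\mathcal A$.

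Choose deterministic levels $0=T_0<T_1<\dots<T_J$, with $J\ge\psi/\eta^2$, as follows. The ball of radius $\sqrt\psi$ in $\Gamma_L(U_{T_j})$ is compact. Moreover, $\Pi_tm\to m$, and $\Pi_t$ preserves each attack set. So we can find $T_{j+1}$ and a finite subset $\mathcal N_j$ of the unit ball of $U_{T_{j+1}}$ with the following property. For every $h$ in that compact ball, each supremum and infimum defining $F^\pm_{1,h}$ on our list is attained to within $\eta$ at an admissible point of $\mathcal N_j$.

Work on the event of Proposition 6.3 with $T_*=T_J$ and $\mathcal N=\bigcup_{j<J}\mathcal N_j$. Extend $\iota$ to tensors, and let $h_j$ be the projection of $\iota^*b$ onto $\Gamma_L(U_{T_j})$. The increments $h_{j+1}-h_j$ are orthogonal, and their squared norms sum to at most $\psi$. Hence some $j<J$ has $\|h_{j+1}-h_j\|\le\eta$. Put $h=h_j$.

*Lower inequality.* For $m\in\mathcal N_j$,

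$$\langle b,\Phi(\iota m)\rangle=h_{j+1}(m)=h(m)+O(\eta).$$

If $m\in C_\varepsilon(x)$, the slice over $m$ lies in $B_\varepsilon(x)$, because $\iota$ fixes $\mathbb R^k$. Proposition 6.3(b) gives

$$\int f\,d\mu^\pm=h(m)+E(m)\pm P(\|m\|^2)+O(\eta).$$

Choosing $m$ nearly optimal yields $\pm(f^\pm(x)-F^\pm_{1,h}(x))\ge-O(\eta)$.

*Upper inequality.* The vector $\iota h$ is an orthogonal projection of $b$, so $\|b-\iota h\|^2\le\psi-\|h\|^2$. Given $x'\in B_\varepsilon(x)$, take $m=\Pi_t\iota^*x'$ from Proposition 6.3(a). Then $m\in C_\varepsilon(x)$. Since $t\ge T_j$, we also have $\langle\iota h,\Phi(x')\rangle=h(m)$. Thus

$$|f(x')-h(m)-E(m)|\le P(\|m\|^2)+\eta+\sqrt{\xi(1)}\,\|b-\iota h\|.\tag{C.1}$$

This proves the upper inequality. All implied constants depend only on $\xi$ and $\psi$. ∎

### C.3 Proof of Theorem 6.4(b) for polynomial kernels

Components of $h$ of degree above $L$ have no effect. After an arbitrarily small further change, we may assume that $h\in\Gamma_L(U_{T_*})$ for some $T_*$, and that $\|h\|^2<\psi$. Take $b=\iota h$. By (C.1), the function $G/\sqrt d+\langle b,\Phi\rangle$ satisfies the required inequalities with high probability.

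These inequalities bound a function above and below on fixed sets. They therefore define a closed convex set of coefficient vectors. Its distance from the Gaussian coefficient vector of $G$ is at most $\sqrt d\,\|h\|$ with high probability. Since $\|h\|<\sqrt\psi$, Lemma F.4(b) gives the claim. ∎

## D. Proofs of step 4: General kernels and the estimator

### D.1 Proof of Theorem 6.4 in general

Let $\xi_{\le L}=\xi-\xi_{>L}$. Replacing $\xi$ by $\xi_{\le L}$ changes $h(m)$ by at most $\|h\|\sqrt{\xi_{>L}(1)}$. It changes each of $E$ and $P$ by at most $\sqrt{\xi'_{>L}(1)}$; for $P$, use Lemma F.3. So the limiting envelopes converge uniformly over $\|h\|^2\le\psi$ as $L\to\infty$.

Define $\mathcal A$ using $\xi$. Choose a smooth function $\omega$ with values in $[0,1]$ and bounded first and second derivatives. Require that it vanish within distance $\eta/4$ of $\mathcal A$ and equal one beyond distance $\eta/2$. Put

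$$Q=\max_{\|\theta\|=1}\omega(\mathrm{env}(f_\theta)).$$

For the kernel $\xi_{\le L}$ with $L$ large, Appendix C gives $\mathbb EQ\to0$. We compare this with $\mathbb EQ$ under $K_d$.

Restrict all maxima and minima to $\delta$-nets, each of size at most $e^{C_\delta d}$. By Lemma F.1, this changes $\mathbb EQ$ by at most $C\sqrt\delta$ for either kernel. Next replace each maximum by $(\beta d)^{-1}\log\sum e^{\beta d\,(\cdot)}$, and each minimum similarly. This costs at most $C_\delta/\beta$.

A soft maximum has gradient of $\ell_1$ norm one, and the absolute values of its Hessian entries sum to at most $2\beta d$. By the chain rule, the resulting function $\tilde Q$ of the Gaussian array $(f_\theta(x))$ satisfies $\sum_{a,b}|\partial_a\partial_b\tilde Q|\le C\beta d$.

The covariance of the array is $\langle\theta,\theta'\rangle K_d(x,x')/d$. Gaussian interpolation therefore bounds the difference between the two values of $\mathbb E\tilde Q$ by

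$$C\beta\sup_{x,x'}|K_d(x,x')-\xi_{\le L}(\langle x,x'\rangle)| .$$

The constants do not depend on $L$. Let $d\to\infty$, then $L\to\infty$, then $\beta\to\infty$, and finally $\delta\to0$. We obtain $\mathbb EQ\to0$ under $K_d$, which proves (a).

For (b), replace $\mathcal A$ by the set of vectors satisfying (b) with $\eta=0$. Replace the outer maximum by a minimum over $\|\theta\|\le1$. The rest is unchanged. ∎

### D.2 Proof of Theorem 4.2(a)

We have

$$\max_\pm\ell(y,F^\pm_{\alpha,h}(x))=\sup_{m\in C_\varepsilon(x),\,\pm}\ell\big(y,h(m)+\alpha E(m)\pm\alpha P(\|m\|^2)\big).$$

Hence the objective in (4.1) is convex. It is norm continuous, and so weakly lower semicontinuous. Taking $m=sx$ shows that

$$F^+_{\alpha,h}(x)-F^-_{\alpha,h}(x)\ge2\alpha P(s^2),\qquad P(s^2)>0.\tag{D.1}$$

In both cases of the theorem, the objective is thus at least $c\alpha^2$ for some $c>0$. Its feasible sublevel sets are bounded, so a minimizer exists.

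By (D.1) and Theorem 6.4(a), with high probability $\mathcal L(\theta)\ge c'\|\theta\|^2$ for all $\theta$. Since $\mathcal L(0)$ is bounded, minimizers exist and satisfy $\|\hat\theta\|\le C$.

The robust loss at $(x,y)$ is the maximum of $\ell(y,\cdot)$ on $[f^-_\theta(x),f^+_\theta(x)]$. It increases when this interval grows, and it is uniformly continuous in bounded endpoints. By the equicontinuity in C.1, replacing the empirical law by $\mathcal D$ changes $\mathcal R$ by $o(1)$, uniformly over bounded $(\alpha,h)$.

Let $(\alpha,h)$ solve (4.1). If $\alpha>0$, apply Theorem 6.4(b) to $h/\alpha$ and multiply the resulting vector by $\alpha$. If $\alpha=0$, take $\theta=0$. This gives $\min\mathcal L\le V(\psi)+o_{\mathbb P}(1)$.

Conversely, put $\hat\alpha=\|\hat\theta\|$. By Theorem 6.4(a) and homogeneity, there is $\hat h$ with $\|\hat h\|\le\hat\alpha\sqrt\psi$ such that, for both radii and all $x\in\mathbb S^{k-1}$,

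$$-o_{\mathbb P}(1)\le\pm\big(f^\pm_{\hat\theta}(x)-F^\pm_{\hat\alpha,\hat h}(x)\big)\le o_{\mathbb P}(1)+\sqrt{\xi(1)(\hat\alpha^2\psi-\|\hat h\|^2)}.\tag{D.2}$$

The left inequality implies

$$V(\psi)\le\mathcal R(\hat\alpha,\hat h;\mathcal D,\varepsilon)+\lambda\hat\alpha^2\le\mathcal L(\hat\theta)+o_{\mathbb P}(1)\le V(\psi)+o_{\mathbb P}(1).\tag{D.3}$$

This proves (a). ∎

### D.3 Proof of Theorem 4.2(b)

We first show that the solution is unique and satisfies $\|h_*\|=\alpha_*\sqrt\psi$.

*Case $\lambda>0$.* Strict convexity of $\alpha^2$ makes the optimal $\alpha$ unique. Suppose a solution has $\|h\|<\alpha\sqrt\psi$. Let $h_0$ be the projection of $h$ onto $\Gamma(\mathbb R^k)$. Then $h_0(m)=h(z)$, where $z$ is the projection of $m$ onto $\mathbb R^k$. If $m\in C_\varepsilon(x)$, then $z\in C_\varepsilon(x)$ and $E(z)=0$. Therefore

$$[F^-_{0,h_0},F^+_{0,h_0}]\subset[F^-_{\alpha,h},F^+_{\alpha,h}].$$

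A short step from $(\alpha,h)$ toward $(0,h_0)$ is feasible. It does not increase $\mathcal R$, by convexity, and it decreases the penalty. This is a contradiction. All solutions thus have the same norm $\|h\|$, and strict convexity of Hilbert balls gives uniqueness.

*Case $\lambda=0$.* Every solution has $\alpha>0$, because $V(\psi)<\mathbb Ey^2$. A solution in the interior of the cone would minimize the convex objective without the norm constraint. That would give $V(\psi)=V(\infty)$. Hence the convex set of solutions lies on the boundary of the cone, and so on one ray.

Along that ray the objective has the form $t\mapsto\mathbb E\max_\pm(y-tF^\pm)^2$. If it is constant on an interval, then almost every integrand is affine there. A maximum of these two quadratics is affine on an interval only if it equals $y^2$ there. This contradicts $V(\psi)<\mathbb Ey^2$, so the solution is unique.

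*Convergence.* Any feasible minimizing sequence $(\alpha_l,h_l)$ is bounded, and its weak limit points are solutions. Hence $\alpha_l\to\alpha_*$ and $h_l\to h_*$ weakly. Since $\limsup\|h_l\|\le\alpha_*\sqrt\psi=\|h_*\|$, the convergence holds in norm.

By (D.3), $(\hat\alpha,\hat h)\to(\alpha_*,h_*)$ in probability. The square root in (D.2) therefore tends to zero. Thus $f^\pm_{\hat\theta}\to F^\pm_{\alpha_*,h_*}$ uniformly on $\mathbb S^{k-1}$, and uniformly over the choice of minimizer.

Finally, take any deterministic sequence of test inputs $x\in\mathbb S^{d-1}$. An orthogonal map fixing $\mathbb R^{k-1}$ carries $\bar x$ to $x$. Composing the features with this map preserves Assumption 1 and the training objective. Therefore, for each $\eta>0$,

$$\sup_{x\in\mathbb S^{d-1}}\mathbb P\Big(\sup_{\hat\theta}\big|f^\pm_{\hat\theta}(x)-F^\pm_{\alpha_*,h_*}(\bar x)\big|>\eta\Big)\to0 .$$

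By Fubini's theorem, the test probability of the exceptional inputs tends to zero in probability. Also $\sup|f_{\hat\theta}|=O_{\mathbb P}(1)$ by Lemma F.1. Assumption 2(c) now gives the limit of $\mathsf{AR}(\hat\theta)$. ∎

### D.4 Proof of Corollary 4.3

Given the features, the robust loss is convex and $\varrho$-Lipschitz in $\theta$, where $\varrho=\sup_{\|\theta\|\le1,\,x}|f_\theta(x)|$. Lemma F.1 gives $\mathbb E\varrho^2\le C(1+\psi)$. For such a loss, minimization with penalty $\lambda\|\theta\|^2$ on $r$ samples has expected generalization gap at most $2\varrho^2/(\lambda r)$ [20, Corollary 13.6].

Let $\hat\theta_r$ be the estimator from $r$ samples, and let $v_{r,d}$ be its expected training objective. Put $v_d=\mathbb E\min_\theta[\mathsf{AR}(\theta)+\lambda\|\theta\|^2]$. Then

$$v_{r,d}\le v_d\le\mathbb E\big[\mathsf{AR}(\hat\theta_r)+\lambda\|\hat\theta_r\|^2\big]\le v_{r,d}+\frac{C(1+\psi)}{\lambda r}.\tag{D.4}$$

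For fixed $r$, rotate the inputs onto the columns of the square root of their Gram matrix. Skorokhod's representation, Theorem 4.2(a) and bounded convergence give $v_{r,d}\to\bar V_r$. Letting $d\to\infty$ and then $r\to\infty$ in (D.4) shows that $v_d$ and $\bar V_r$ have a common limit, with the stated error. Taking $r=n$ gives the last claims. Each $\bar V_r$ is nonincreasing in $\psi$, and hence so is $\bar V$. ∎

## E. Proofs for Section 5

### E.1 Proof of Proposition 5.1

The empirical law converges weakly to $\mathcal D$. Envelopes with bounded $\|\theta\|$ are bounded and equicontinuous in probability, by C.1. Hence $\sup_{\|\theta\|\le C}|\mathcal L(\theta)-\mathsf{AR}(\theta)|\to0$, and $\mathsf{AR}(\hat\theta)\to V(\psi)$.

The proof in D.2 never uses that the training law has finite support. Applying it to $\mathcal D$ gives $\inf_\theta\mathsf{AR}(\theta)\to V(\psi)$.

The feasible cones increase with $\psi$, so $V$ is nonincreasing. If $V(\psi)<\mathbb Ey^2$, a solution at $\psi$ is nonzero and lies in the interior of the cone at any $\psi'>\psi$. Equality $V(\psi')=V(\psi)$ would then imply $V(\psi)=V(\infty)$. ∎

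### E.2 Proof of Proposition 5.2

For the lower bound, restrict the adversary to $C^0_\varepsilon(x)$, where $E=0$, and project $h$ onto $\Gamma(\mathbb R^k)$.

For the upper bound, let $z$ be the projection of $m$ onto $\mathbb R^k$. We claim that

$$|E(m)-\langle\phi(z),m\rangle|+P(\|m\|^2)\le P(\|z\|^2).\tag{E.1}$$

Let $m_t$ be the projection of $m$ onto $\mathcal H_t$, and put $q_t=\|m_t\|^2$. The projection of $\phi(m)$ onto $\mathcal H_{t+1}$ is $\phi(m_t)$. Therefore

$$E(m)-\langle\phi(z),m\rangle=\sum_{t\ge1}\langle\phi(m_t)-\phi(m_{t-1}),\,m_{t+1}-m_t\rangle .$$

For any admissible $\chi$ on $[q_0,1]$, the absolute value of the $t$-th term is at most

$$\frac{\chi(q_t)}2\big(\xi'(q_t)-\xi'(q_{t-1})\big)+\frac{q_{t+1}-q_t}{2\chi(q_t)}\le\frac12\int_{q_{t-1}}^{q_t}\xi''\chi+\frac12\int_{q_t}^{q_{t+1}}\frac1\chi .$$

Sum over $t$, bound $P(\|m\|^2)$ using the restriction of $\chi$, and minimize over $\chi$. This proves (E.1).

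For $1\le p\le L$, let $u$ run over an orthonormal basis of $\mathrm{Sym}^{p-1}(\mathbb R^k)$. Write $\hat u$ for $u$ regarded as a vector of $\mathcal H\ominus\mathbb R^k$. The $r_L$ tensors $\sqrt p\,\mathrm{Sym}(u\otimes\hat u)$ are orthonormal, and orthogonal to $\Gamma(\mathbb R^k)$. Their sum $e_L$ satisfies

$$e_L(m)=\sum_{p=1}^L\sqrt{pa_p}\sum_u\langle u,z^{\otimes(p-1)}\rangle\langle\hat u,m\rangle .$$

This is the part of $\langle\phi(z),m\rangle$ with $p\le L$. By Cauchy–Schwarz and (E.1),

$$|E(m)-e_L(m)|+P(\|m\|^2)\le P_L(\|z\|^2).$$

If $(\alpha,h)$ is feasible for $W_{P_L}(\psi-r_L)$, then $(\alpha,h-\alpha e_L)$ is feasible for (4.1). The last display shows that its objective is no larger. ∎

### E.3 Proof of Proposition 5.3

Let $m\in C_\varepsilon(x)$ and $q=\|m\|^2$. The component of $m$ orthogonal to $\mathbb R^k$ has squared norm at most $q-s^2$. By Lemma F.3 and Cauchy–Schwarz,

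$$|E(m)|+P(q)\le\sqrt{\xi'(q)(q-s^2)}+\sqrt{(\xi'(1)-\xi'(q))(1-q)}\le\varepsilon\sqrt{\xi'(1)} .$$

Thus $\mathcal M(\psi)\ge\sqrt\psi\,\gamma_\varepsilon-\varepsilon\sqrt{\xi'(1)}$, which gives the upper bound on $\psi_c$.

As a function of $\sqrt\psi$, $\mathcal M$ is concave, nondecreasing and unbounded. It is therefore strictly increasing. In particular, it is negative below $\psi_c$ and positive above it. The two parts of Theorem 6.4 give the threshold.

If $\mathcal M(\psi)>0$, there is $h\in\Gamma(\mathbb R^k)$ with $\|h\|^2\le\psi$ and $yh(z)\ge P(\|z\|^2)$ on each $C^0_\varepsilon(x)$. Put $r^2=(1-\varepsilon^2)/(1-\varepsilon'^2)<1$. For $z\in C^0_{\varepsilon'}(x)$ we have $rz\in C^0_\varepsilon(x)$, so $yh(rz)\ge P(r^2)$. The function $z\mapsto h(rz)$ has norm at most $\|h\|$. Hence $\sqrt\psi\,\gamma_{\varepsilon'}\ge P(r^2)$. ∎

### E.4 Proof of Proposition 5.4

Let $\tilde\Phi,\tilde\phi,\tilde E$ be the objects defined from $\tilde\xi$. Put $\tau=\varepsilon/\sqrt{\tilde\xi'(1)}$, so that $\tau^2\xi''(1)\le1/16$. We have $\kappa\ge2$, and Cauchy–Schwarz gives $\xi''(1)/\tilde\xi'(1)\ge\kappa-1$. Thus

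$$\varepsilon^2(\kappa+2)\le4\varepsilon^2(\kappa-1)\le1/4.\tag{E.2}$$

For orthonormal vectors $u_j$, any $\|m\|\le1$, and $t=\langle m,u_i\rangle$,

$$y_i\sum_jy_j\tilde\xi(\langle m,u_j\rangle)\ge\tilde\xi(t)-\tilde\xi(1)(1-t^2)\ge\tilde\xi(1)\big(1-(\kappa+2)(1-t)\big).\tag{E.3}$$

Taking $u_j=x_j$ and using $1-s\le\varepsilon^2$ shows that $\gamma_\varepsilon>0$.

The map $m\mapsto sx_i-y_i\tau\tilde\phi(m)$ preserves the unit sphere of $\mathcal H$. There it has Lipschitz constant at most $\tau\sqrt{\xi''(1)}\le1/4$. Let $m_i$ be its fixed point. Then $y_iE(m_i)=-\varepsilon\sqrt{\tilde\xi'(1)}$. For $i\ne j$,

$$|\langle m_i,m_j\rangle|=\tau^2|\tilde\xi'(\langle m_i,m_j\rangle)|\le\varepsilon^2|\langle m_i,m_j\rangle| .$$

So the $m_i$ are orthonormal.

*Upper bound on $\psi_c$.* Write $m\in C_\varepsilon(x_i)$ as $z+w$, with $z\in\mathbb R^k$ and $w\perp\mathbb R^k$. Similarly write $m_i=sx_i+w_i$. Put $q=\|m\|^2$ and $t=\langle m,m_i\rangle$. We use

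$$\|z\|^2\ge s^2+\|z-sx_i\|^2,\qquad\|\tilde\phi(m)-\tilde\phi(m_i)\|^2\le2\xi''(1)(1-t),\qquad P(q)\le\frac{1-q}{4\tau}.$$

Since $w_i=-y_i\tau\tilde\phi(m_i)$, the middle inequality gives

$$\|w+y_i\tau\tilde\phi(m)\|^2\ge\tfrac12\|w-w_i\|^2-\tfrac18(1-t).$$

Using $1-q+\|m-m_i\|^2=2(1-t)$, we obtain

$$
\begin{aligned}
2\tau\big(P(q)-y_i\tilde E(m)\big)&=2\tau P(q)+\tau^2\|\tilde\phi(m)\|^2+\|w\|^2-\|w+y_i\tau\tilde\phi(m)\|^2\\
&\le2\varepsilon^2-\tfrac12\big(1-q+\|m-m_i\|^2\big)+\tfrac18(1-t)\\
&=2\varepsilon^2-\tfrac78(1-t).
\end{aligned}
$$

The unit vector $e_1$ from E.2 represents $E-\tilde E$. Take

$$h=-e_1+\frac{\varepsilon^2}{\tau\tilde\xi(1)}\sum_jy_j\tilde\Phi(m_j),\qquad\|h\|^2=1+\kappa\varepsilon^2n .$$

By (E.2) and (E.3),

$$y_i(h+E)(m)-P(q)\ge\frac{1-t}\tau\Big(\frac7{16}-\varepsilon^2(\kappa+2)\Big)\ge0 .$$

Since $\mathcal M$ is strictly increasing, $\psi_c\le1+\kappa\varepsilon^2n$.

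*Lower bound on $\psi_c$.* Construct the $m_i$ with $s/(1-1/n)$ in place of $s$, and set

$$m_i'=m_i-\frac{y_i}n\sum_jy_jm_j .$$

Then $m_i'\in C_\varepsilon(x_i)$, $\sum_iy_im_i'=0$, and $\langle m_i',m_j'\rangle=\delta_{ij}-y_iy_j/n$. The labels sum to zero, so $\|\sum_iy_i\Phi(m_i')\|^2\le(n+1)\tilde\xi(1)$. By uniform continuity of $E$, every feasible $(\alpha,h)$ satisfies

$$\frac1n\sum_iy_i(h+\alpha E)(m_i')\le\alpha\left(\frac{\sqrt{\psi(n+1)\tilde\xi(1)}}n-\varepsilon\sqrt{\tilde\xi'(1)}+o_n(1)\right).\tag{E.4}$$

For $\psi\le(1-\delta)\kappa\varepsilon^2n$ and large $n$, this is negative whenever $\alpha>0$. Hence $\psi_c/n\to\kappa\varepsilon^2$.

*Test risk.* Let $l(u)=\log(1+e^{-u})$. Below the threshold, (E.4) and Jensen's inequality show that every $\alpha>0$ gives training loss above $l(0)$. Thus $\alpha_*=0$, and the test risk is $\log2$.

Above the threshold, some feasible pair has positive robust margin. A small multiple of it reduces the loss to first order and incurs only a second-order penalty. Thus $\alpha_*>0$. By convexity and (D.1), the test risk is at least $l(-\alpha_*P(1-\varepsilon_{\rm test}^2))>\log2$. ∎

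## F. Some useful lemmas

**Lemma F.1 (Modulus of continuity).** *Let $X$ be centered Gaussian on a subset of the radius-two ball in $\mathbb R^r$, with $\mathbb E(X_a-X_b)^2\le\Lambda_0^2\|a-b\|^2$. For $0<\delta\le4$,*

$$\mathbb E\sup_{\|a-b\|\le\delta}|X_a-X_b|\le C\Lambda_0\sqrt{r\delta}.$$

*In particular, under Assumption 1, the process $(\theta,x)\mapsto f_\theta(x)$ on $\|\theta\|\le1$ has expected modulus at most $C\sqrt{(1+\psi)\delta}$, and $\mathbb E\sup f_\theta(x)^2\le C(1+\psi)$.*

*Proof.* Apply Dudley's entropy bound [7] with covering numbers at most $(C/u)^r$ at radius $u$. For $f_\theta(x)$, take $r=N+d$ and $\Lambda_0=C/\sqrt d$. The second moment bound follows by Gaussian concentration. ∎

**Lemma F.2 (Ground state formula; [6, Theorem 1], [12, equation (1.2.3)]).** *Let $\zeta$ be a polynomial with nonnegative coefficients and no term of degree below two. Let $R$ be centered Gaussian on $\mathbb S^{d-1}$ with covariance $\zeta(\langle w,w'\rangle)$. Then, in probability,*

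$$\frac{\max R}{\sqrt d}\to\frac12\inf_\chi\int_0^1\Big(\zeta''\chi+\frac1\chi\Big),$$

*where $\chi$ ranges over positive, continuous, concave, nonincreasing functions.*

**Lemma F.3 (Properties of $P$).** *The function $P$ is continuous, nonincreasing, and positive on $[0,1)$. It satisfies*

$$P(q)\le\sqrt{(1-q)(\xi'(1)-\xi'(q))}.$$

*Writing $P^\xi$ for its dependence on the kernel, $P^{\xi_1}\le P^{\xi_1+\xi_2}\le P^{\xi_1}+P^{\xi_2}$.*

*Proof.* Restricting $\chi$ gives monotonicity in $q$. Positivity follows from $P(q)\ge\int_q^1\sqrt{\xi''}$. A constant $\chi$ gives the displayed bound. Monotonicity in the kernel is immediate, and $\chi=\min(\chi_1,\chi_2)$ gives subadditivity.

For continuity, let $q<q'$ and let $\chi$ be admissible on $[q',1]$. Extend $\min(\chi,1/\delta)+\delta$ to $[q,q']$ by a constant. The result is admissible, and yields

$$2\big(P(q)-P(q')\big)\le\delta(1+\xi'(1))+(\delta+\delta^{-1})(\xi'(q')-\xi'(q))+\delta^{-1}(q'-q).$$

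Let $q'-q\to0$ and then $\delta\to0$. ∎

**Lemma F.4 (Geometric form of the CGMT [22]).** *Let $\mathbf G\in\mathbb R^{D\times N}$, $g\in\mathbb R^D$ and $\gamma\in\mathbb R^N$ have independent standard normal entries. Let $\mathcal B\subset\mathbb R^D$ be closed.*

*(a) $\mathbb P(\mathbf G\theta\in\mathcal B\text{ for some unit }\theta)\le2\,\mathbb P(\mathrm{dist}(g,\mathcal B)\le\|\gamma\|)$.*

*(b) If $\mathcal B$ is convex, $\mathbb P(\mathbf G\theta\notin\mathcal B\text{ for all }\|\theta\|\le1)\le2\,\mathbb P(\mathrm{dist}(g,\mathcal B)>\|\gamma\|)$.*

*Proof.* For compact $\mathcal B$ and compact $\Theta\subset\mathbb R^N$, consider

$$X=\min_{\theta\in\Theta,\,v\in\mathcal B}\ \max_{\|u\|\le1}\langle u,\mathbf G\theta-v\rangle,\qquad X'=\min_{\theta\in\Theta,\,v\in\mathcal B}\ \max_{\|u\|\le1}\big\{\|\theta\|\langle g,u\rangle+\|u\|\langle\gamma,\theta\rangle-\langle u,v\rangle\big\}.$$

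The CGMT states that $\mathbb P(X<c)\le2\,\mathbb P(X'\le c)$. If both sets are convex, it also gives $\mathbb P(X>c)\le2\,\mathbb P(X'\ge c)$.

When $\Theta$ is the unit sphere, $X'=(\mathrm{dist}(g,\mathcal B)-\|\gamma\|)_+$. When $\Theta$ is the unit ball, $X'$ is at most this value. Let $c\downarrow0$. For closed $\mathcal B$, intersect with increasing closed balls and pass to the limit. ∎

**Lemma F.5 (Random networks).** *Let $\sigma$ be Lipschitz and fix a depth $l_0$. Put $z_0(x)=x$ and $z_l(x)=\sigma(W_lz_{l-1}(x))/\sqrt M\in\mathbb R^M$, and let $(G_j(x))_j=Az_{l_0}(x)$. All matrices have independent standard normal entries, and $M/d\to\infty$.*

*Given the hidden weights, the $G_j$ are i.i.d. Gaussian processes. Their kernel converges uniformly in probability to some $\xi(\langle x,x'\rangle)$ with $a_p\ge0$ and $\xi'(1)<\infty$. The increment bound of Assumption 1 holds with high probability. Hence Theorems 4.2 and 6.4 apply whenever $\xi$ is not affine, as is the case for the ReLU.*

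*Proof.* The conditional kernel is $\langle z_{l_0}(x),z_{l_0}(x')\rangle$. With high probability every $\|W_l\|\le3\sqrt M$. Then $z_{l_0}$ is bounded and Lipschitz, which gives the increment bound.

Fix $x,x'$. Given layer $l-1$, each entry of the Gram matrix of $z_l(x),z_l(x')$ is an average of $M$ independent subexponential variables. Its mean is a continuous function of the preceding Gram matrix. Bernstein's inequality and induction give

$$\mathbb P\big(|K_d(x,x')-\xi(\langle x,x'\rangle)|>\eta\big)\le Ce^{-c_\eta M}$$

for a continuous function $\xi$. Since $M/d\to\infty$, a union bound over a net of size $e^{C_\eta d}$ makes the convergence uniform.

The limit is positive semidefinite on spheres of every dimension. By Schoenberg's theorem, it is a power series with nonnegative coefficients. The Lipschitz bound gives $\xi(1)-\xi(t)\le C(1-t)$, so $\xi'(1)<\infty$. To apply the theorems, condition on the hidden weights along subsequences on which these bounds hold almost surely. ∎
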